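\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}

\title{Fixed-Parameter Tractability of Workload-Optimal\\ Private Synthetic Data Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghazi et al.\ (2026) gave algorithms for private synthetic data that are fixed-parameter tractable (FPT) in the incidence treewidth of the query family and match the error rates of worst-case families. We give FPT algorithms that match the optimal error of the family at hand, provided that the family and the dataset are large relative to the treewidth. Under approximate differential privacy, our maximum error is within an absolute constant factor of that of the best private algorithm, whatever its running time. A second algorithm is single-exponential in the treewidth, also covers pure differential privacy, and loses a polylogarithmic factor. Both rest on a decomposition of the family into blocks for which independent noise is nearly optimal.
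\end{abstract}

\section{Introduction}

A private synthetic dataset stands in for a sensitive one: it is produced under differential privacy (DP), and should give nearly the same answers to a prescribed family of queries, or workload. The accuracy that is possible depends heavily on the workload, and ideally one efficient algorithm would attain it for each.

Let $\F$ be a family of queries $f:\{0,1\}^d\to\{0,1\}$. For a dataset $X=(x_1,\dots,x_n)$, write $f(X)=\frac1n\sum_r f(x_r)$. Our benchmark is
\[
\opt=\opt(\F,n,\eps,\delta)=\inf_{\mathcal A}\ \max_{|X|=n}\ \E\max_{f\in\F}|\mathcal A(X)_f-f(X)|,
\]
where $\mathcal A$ ranges over all $(\eps,\delta)$-DP algorithms with output in $\R^\F$. These competitors need not be efficient, nor produce synthetic data.

Private synthetic data is cryptographically hard to generate even for two-way marginals \citep{UV}, so efficient algorithms need structure. \citet{G26} proposed the treewidth $w$ of the incidence graph of $\F$ as a parameter. Their main result is that the rates known for worst-case workloads are attained in FPT time. For small families, this rate is
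\[
\frac{\Phi(|\F|)}{n\eps},\qquad\text{where }\ \Phi(r)=\min\{r,\sqrt{rL}\}\ \text{ and }\ L=\ln(1/\delta)\in(0,\infty].
\]
They also bound the error in terms of the treewidth, by $(6d)^{2w+1}/(n\eps)$ for pure-DP and $4^w\sqrt{(3d)^{2w+1}L}/(n\eps)$ for approximate-DP, with running time polynomial in $d^w$ and $2^{w^2}$.

These guarantees can exceed $\opt$ by a polynomial factor (Section~\ref{sec:ex}). Theorem~7 of \citet{G26} turns any private answers into synthetic data, so what is missing is an FPT mechanism whose answers are nearly optimal for the given workload.

\subsection{Contributions}

Our main result replaces worst-case optimality by optimality for each workload. Let $\nu\le\min\{d,|\F|\}$ be the size of a maximum matching in the incidence graph. The first two results below assume, for a large absolute constant $C_0$, that
\begin{equation}\label{eq:range}
\nu\ge 2^{C_0w}\qquad\text{and}\qquad n\eps\ge 2^{C_0w}\,\Phi(\nu).
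\end{equation}
The second condition allows $n$ to be much smaller than $|\F|$, and it fails only when $\opt\ge2^{-O(w)}$. Throughout, $\eps\le1$ and $0\le\delta\le(\eps/(8\nu))^{3/2}$; under \eqref{eq:range}, any $\delta\le n^{-3}$ qualifies.

\begin{itemize}
\item \textsl{Optimal error up to an absolute constant.} If also $\nu\ge2^{C_0w}L^2$, we generate synthetic data with error $O(\opt)$ in FPT time (Theorem~\ref{thm:main}). The constant does not depend on $w,d,|\F|,n,\eps$ or $\delta$.
\item \textsl{Single-exponential time.} For both pure- and approximate-DP, we obtain error $O(\log^5|\F|)\cdot\opt$ in time polynomial in $2^w$ and the input size (Theorem~\ref{thm:fast}). This is the running time in the main result of \citet{G26}.
\item \textsl{Explicit rates.} Without \eqref{eq:range}, we obtain error $O(2^w\Phi(\nu)/(n\eps))$ in the same time (Theorem~\ref{thm:nu}). This lowers the exponent of $d$ in the treewidth bounds above from $2w+1$ to $1$. For every workload, this bound (capped at $1$) is tight up to a factor $2^{O(w)}$.
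\end{itemize}

The constant-factor algorithm is doubly exponential in $w$ and does not cover pure-DP. Outside \eqref{eq:range} we prove only the ratio $2^{O(w)}$. Our running times also need an assumption on queries of large scope (Section~\ref{sec:prelim}), which holds for conjunctions, disjunctions and parities. \citet{G26} allow arbitrary ordered binary decision diagrams, but in that generality the problem addressed by their dynamic program is NP-hard at treewidth two (Remark~\ref{rem:hard}).

\subsection{Related Work}

Optimality for each workload was introduced by \citet{HT} and developed by \citet{BDKT}, \citet{NTZ} and \citet{ENU}. For maximum error, this line of work loses logarithmic factors. Its approximate-DP algorithms operate on the query matrix, which here has $2^d$ columns. Scalable Gaussian factorization mechanisms are known for marginals and related workloads \citep{LNT,He}; their optimality guarantees are within classes of factorization mechanisms. Since \citet{G26}, the worst-case pure-DP rate for small datasets has been improved by \citet{Fitz} and, in time polynomial in the domain size, by \citet{Zou}.

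\citet{SU}, \citet{DK} and \citet{GKM} showed how to avoid the union bound over queries for worst-case workloads. Theorem~\ref{thm:main} must do so for each workload, and like \citet{DK} it starts from bounded noise. Noise of small Fisher information was proposed by \citet{FS} and \citet{Alg}.

Our lower bounds combine fingerprinting \citep{BUV}, its amplification by group privacy \citep{SU}, mutual information bounds for DP \citep{McG}, and the reduction from general mechanisms to additive noise \citep{BDKT}. The new point is to perform this reduction for all blocks at once, on datasets far smaller than the domain. Our decomposition of the graph follows balanced tree decompositions \citep{BH} and protrusion decompositions \citep{Meta}. Our dynamic program is standard; see \citet{SS} and \citet{CSZ} for related algorithms and hardness results.

\section{Preliminaries}\label{sec:prelim}

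The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $C_0$. We assume exact sampling from standard real distributions. The letters $G,G_i$ denote independent standard Gaussian vectors.

\paragraph{Queries and Treewidth.}
The \emph{scope} of a query is the set of variables on which it depends. The \emph{incidence graph} joins each query to the variables in its scope. We assume $\nu\ge1$. By K\H{o}nig's theorem, a vertex cover of size $\nu$ can be found in polynomial time.

We are given a tree decomposition $(T,\{B_t\})$ of this graph of width $w\ge1$, with $T$ rooted and binary. One of width at most twice the treewidth plus one can be found in single-exponential FPT time \citep{Kor}. The nodes whose bags contain a vertex $v$ form a subtree $T_v$, and we call its highest node its \emph{top}. If two subtrees intersect, the top of one lies in the other. For a set $W$ of vertices, $x[W]\in\{0,1\}^W$ lists the values at $x$ of the variables \emph{and queries} in $W$.

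A query is \emph{local} if its scope lies in a bag. Local queries are arbitrary and given by truth tables. For the running times only, we assume that every other query is given as $f(x)=\phi_f(\prod_i a_{f,i}(x_i))$, where the product is over the scope, in a commutative monoid of constant size. Two elements suffice for conjunctions, disjunctions and parities of literals. The next lemma is proved in Section~\ref{sec:dp}.

\begin{lemma}\label{lem:dp}
Let $\{B'_t\}$ be a tree decomposition of width $w'$ such that each original bag is contained in one of its bags. Given tables $\psi_t$, a maximizer of $\sum_t\psi_t(x[B'_t])$ over $x\in\{0,1\}^d$ can be found in time $2^{O(w')}$ times a polynomial in the input size.
\end{lemma}

\paragraph{Differential Privacy and Synthetic Data.}
Two distributions are \emph{$(\eps,\delta)$-close} if $P(S)\le e^\eps Q(S)+\delta$ for every event $S$, and vice versa. An algorithm is $(\eps,\delta)$-DP if its outputs are $(\eps,\delta)$-close on datasets differing in one record. If $k$ records differ, they are $(k\eps,ke^{k\eps}\delta)$-close. We use composition, post-processing and the Gaussian mechanism as in \citet{DR}. We will need the basic bound
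\begin{equation}\label{eq:two}
n\eps\cdot\opt\gtrsim\min\{n\eps,1\}.
\end{equation}
Indeed, changing $k=\min\{n,\lfloor1/\eps\rfloor\}$ records can move a nonconstant query by $k/n$, while the outputs stay $(1,1/8)$-close. Error below $k/(20n)$ would give $9/10\le e/10+1/8$ by Markov's inequality, which is false.

\begin{lemma}[after {\citealp[Theorem 7]{G26}}]\label{lem:lp}
Answers with expected error $\alpha$ can be post-processed into a dataset with expected error $2\alpha+O(1/n)$ in time $\poly(2^w,d,|\F|,n)$.
\end{lemma}
\begin{proof}
Round the answers to multiples of $1/n$. Lemma~\ref{lem:dp} optimizes linear functions over the convex hull of the vectors $(f(x))_{f\in\F}$. By the equivalence of optimization and separation \citep{GLS}, we can find a point of this polytope nearest to the answers in $\ell_\infty$, written as a convex combination of at most $|\F|+1$ vertices. The true answers lie in the polytope, so the error at most doubles. Finally, round the weights to multiples of $1/(n(|\F|+1))$.
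\end{proof}

By \eqref{eq:two}, the term $O(1/n)$ is $O(\opt)$. It therefore suffices to produce answers.

\paragraph{Hellinger Distance and Fisher Information.}
Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This distance contracts under post-processing and is at least the total variation distance. Its square is jointly convex and at most the Kullback--Leibler divergence. For a random vector $A$, let $h_A(u)$ be the distance between the laws of $A$ and $A+u$. The function $h_A$ is even and subadditive.

If $Z=A+sG$ has density $p$, its Fisher information is the quadratic form $J_Z(u)=\int(\partial_up)^2/p$. It is convex in $p$, and $4h_Z(u)^2\le J_Z(u)\le\|u\|_2^2/s^2$. The following two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Truncation]\label{lem:cut}
Let $\|\cdot\|$ be a norm, $\rho\ge1$, and $A$ a random vector in $\Z^D$ with $\E\|A\|\le\rho/2$. There is a random $A'\in\Z^D$ with $\|A'\|\le\rho$ such that, for all $u\in\Z^D$ with $\|u\|=1$,
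\[
h_A(u)\ge1/(10\rho)\qquad\text{and}\qquad h_{A'}(u)\le22\,h_A(u).
\]
\end{lemma}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $Z=A+sG$ have density $p$, and let $\eta=\|v\|_2/s\le1$. Then $J_Z(v)\lesssim h_A(v)^2+\eta^3$. Moreover, for $\lambda\ge2$ and $0<t\le1/\lambda$,
\[
\ln\int p(z-tv)^\lambda p(z)^{1-\lambda}\,dz\lesssim\lambda^2t^2\big(h_A(v)^2+\eta^3\big).
\]
\end{lemma}

\section{From Private Algorithms to Independent Noise}

We first show that any accurate private algorithm yields good additive noise for parts of the workload that can be switched off separately.

\begin{definition}[Block System]
A \emph{block system} consists of disjoint sets of variables $V_1,\dots,V_m$ and sets of queries $\F_1,\dots,\F_m$ such that no query in $\F_i$ depends on a variable in $V_{i'}$ for $i'\ne i$. The \emph{increment} of $f\in\F_i$ is $g_f(x)=f(x)-f(x\text{ with }V_i\text{ set to }0)$.
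\end{definition}

We discard blocks whose increments all vanish. In the span of the increments of block $i$, choose a basis consisting of increments whose determinant, in any fixed coordinates, is largest in absolute value. This is a barycentric spanner \citep{AK}. Let $u_i(x)\in\{-1,0,1\}^{D_i}$ list the values of the basis at $x$. By Cramer's rule, $g_f(x)=\langle c_f,u_i(x)\rangle$ with $\|c_f\|_\infty\le1$. Define $\|z\|_{(i)}=\max_{f\in\F_i}|\langle c_f,z\rangle|$. Then
\[
\|z\|_\infty\le\|z\|_{(i)}\le\|z\|_1\qquad\text{and}\qquad\|u_i(x)\|_{(i)}\in\{0,1\}.
\]

\begin{lemma}\label{lem:trace}
Consider a block system with $m\le\nu$ and $\opt(\bigcup_i\F_i,n,\eps,\delta)\le\opt$. Let $x^1,\dots,x^N\in\{0,1\}^d$, let $1\le\kappa\le L/3$, and let $n_0$ be a positive multiple of $4$ with $\kappa Nn_0\le n\eps$. There are random vectors $A_i\in\Z^{D_i}$ such that
\[
\E\|A_i\|_{(i)}\le\frac{8n\eps\cdot\opt}{\kappa}\quad(\forall i),\qquad\sum_ih_{A_i}(u_i(x^j))^2\lesssim\kappa+\frac m{n_0^2}\quad(\forall j).
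\]
\end{lemma}
\begin{proof}
Take an $(\eps,\delta)$-DP algorithm for these queries with error at most $2\opt$. We may assume that it first shuffles its input. Let $\omega$ be the distribution on $\Z$ with $\omega(a)\propto(n_0/4-|a-n_0/2|)_+^2$. Its normalizing constant is $\Theta(n_0^3)$, so
\[
\sum_a\big(\sqrt{\omega(a+1)}-\sqrt{\omega(a)}\big)^2\lesssim n_0^{-2}.
\]

\emph{Construction.} Independently for each $(i,j)$, draw $\tau_{ij}\sim\omega$ and a uniformly random \emph{column} $(s_{ijr})_{r\le n_0}\in\{0,1\}^{n_0}$ of Hamming weight $\tau_{ij}$. Let $k=\lfloor\kappa/\eps\rfloor\ge\kappa/(2\eps)$. For each $(j,r)$, the dataset has $k$ copies of the point obtained from $x^j$ by zeroing every $V_i$ with $s_{ijr}=0$. Pad it to size $n$ with zero records.

For $f\in\F_i$, the count $nf(X)$ is a known constant plus $k\langle c_f,\sum_j\tau_{ij}u_i(x^j)\rangle$. The algorithm thus gives estimates of these inner products. Let $Y_i\in\Z^{D_i}$ be a vector whose inner products with the $c_f$ best fit the estimates in the maximum norm. Put $Y=(Y_i)_i$ and
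\[
A_i=Y_i-\sum_j\tau_{ij}u_i(x^j).
\]
By the triangle inequality, $\E\|A_i\|_{(i)}\le4n\cdot\opt/k$. This is the first claim.

\emph{The output says little about one record.} Fix $j$. Let $b=(s_{ij1})_{i\le m}$, and let $W$ consist of all the other bits. Given $W$, the laws $Q_b$ of $Y$ are pairwise $(\kappa,\delta')$-close, where $\delta'=ke^\kappa\delta\le\kappa\delta^{2/3}/\eps\le\kappa/\nu$. Let $\bar Q$ be their mixture. The event $Q_b/\bar Q>2e^\kappa$ has $Q_b$-probability at most $2\delta'$. On this event we use
\[
\ln(Q_b/\bar Q)\le\ln(1/\Pr[b\mid W])\le m+2^{-m}/\Pr[b\mid W],
\]
whose last term has mean at most $1$. The bits of $b$ are independent given $W$, so mutual information satisfies
\begin{equation}\label{eq:info}
\sum_iI(b_i;Y\mid W)\le I(b;Y\mid W)\le\kappa+\ln2+2\delta'm+1\lesssim\kappa.
\end{equation}

\emph{From information to Hellinger distance.} Fix $i$ as well, and let $\tau^-=(\tau_{ij'})_{j'\ne j}$. The law of $(Y,\tau^-)$ given column $(i,j)$ depends only on the weight $a$ of that column, because the other columns are exchangeable and the algorithm shuffles. Call this law $P_a$.

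Let $W_i=(s_{ijr})_{r\ge2}$. The rest of $W$ determines $\tau^-$ and is independent of column $(i,j)$. Hence $I(b_i;Y\mid W)\ge I(b_i;Y,\tau^-\mid W_i)$. The probability that $W_i$ has weight $a$ and $b_i=0$ is $\omega(a)(1-a/n_0)\ge\omega(a)/4$. With $b_i=1$ instead, it is $\omega(a+1)(a+1)/n_0\ge\omega(a+1)/4$. Mutual information is the average divergence to the mixture, so the triangle inequality for $h$ gives
\[
I(b_i;Y\mid W)\ge\frac18\sum_a\min\{\omega(a),\omega(a+1)\}\,h(P_a,P_{a+1})^2.
\]
Now $A_i$ is a function of $(\tau_{ij},Y,\tau^-)$, and $A_i+u_i(x^j)$ is the same function of $(\tau_{ij}-1,Y,\tau^-)$. Therefore
\begin{align*}
h_{A_i}(u_i(x^j))^2&\le\sum_a\big\|\sqrt{\omega(a)P_a}-\sqrt{\omega(a+1)P_{a+1}}\big\|_2^2\\
&\le O(n_0^{-2})+2\sum_a\min\{\omega(a),\omega(a+1)\}\,h(P_a,P_{a+1})^2.
\end{align*}
Sum over $i$ and apply \eqref{eq:info}.
\end{proof}

\section{Error Bounds from the Matching Number}

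We next determine $\opt$ up to a factor $2^{O(w)}$. Later, this will show that any part of the workload with a small enough vertex cover is negligible. Let
\[
\mu=\max\Big\{1,\frac{\nu}{(w+1)^22^w}\Big\}.
\]

\begin{lemma}\label{lem:bags}
Let $U$ be a vertex cover. Every nonconstant query is a function of $x[B]$, where $B$ is the bag at the top of $T_v$ for some $v\in U$.
\end{lemma}
\begin{proof}
This is clear if $f$ belongs to such a bag. Otherwise $f\notin U$, so its scope is contained in $U$. For each $i$ in the scope, the top of $T_i$ is not in $T_f$, so $T_i$ contains the top of $T_f$. The tops of these $T_i$ thus lie on the path from the top of $T_f$ to the root. The bag at the lowest of them contains the whole scope.
\end{proof}

\begin{theorem}\label{thm:nu}
There is an $(\eps,\delta)$-DP algorithm that runs in time $\poly(2^w,d,|\F|,n)$ and outputs synthetic data with expected error $O(2^w\Phi(\nu)/(n\eps))$. Conversely, every family satisfies $\opt\gtrsim\min\{1,\Phi(\mu)/(n\eps)\}$.
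\end{theorem}
\begin{proof}
\emph{Upper bound.} This part holds for all $\delta\le1/2$. Take the $\nu$ bags of Lemma~\ref{lem:bags}. For each, form the histogram of counts of $x[B]$, padded to $2^{w+1}$ cells. In the norm $\|z\|=\max_B\|z_B\|_1$, their concatenation has sensitivity $2$. Following \citet{HT}, add noise with density proportional to $e^{-\eps\|z\|/2}$. This noise is a Gamma multiple of a uniform point in a product of cross-polytopes, and its expected norm is $2^{w+2}\nu/\eps$. The release is $\eps$-DP. Each query is a sum of cells of one histogram, so the error is $O(2^w\nu/(n\eps))$.

For $\delta>0$ we can instead release the at most $2^{w+1}\nu$ parities of the strings $x[B]$, in the manner of \citet{Barak}. By \citet[Theorem 1]{GKM}, for $\eps\le1$ and $0<\delta\le1/2$, any $k$ queries of sensitivity one can be answered with expected maximum error $O(\sqrt{kL}/\eps)$; their algorithm takes polynomial time. A Boolean function of $w+1$ bits has Fourier $\ell_1$-norm at most $2^{(w+1)/2}$. The error is thus $O(2^w\sqrt{\nu L}/(n\eps))$. Use the better of the two mechanisms and apply Lemma~\ref{lem:lp}.

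\emph{Finding independent queries.} Let $(i_j,f_j)_{j\le\nu}$ be a matching, and let $R_j=T_{i_j}\cup T_{f_j}$. Every node lies in at most $w+1$ of these subtrees. Coloring them greedily, highest top first, uses at most $w+1$ colors. Keep a color class, consisting of at least $\nu/(w+1)$ pairwise disjoint subtrees.

Say that $j$ \emph{owns} variable $i$ if the top of $T_i$ lies in $R_j$. Each variable has at most one owner. The variables in the scope of $f_j$ not owned by $j$ lie in the top bag of $R_j$, which also contains $i_j$ or $f_j$. So there are at most $w$ of them.

Pick a point $y^j$ at which flipping $i_j$ changes $f_j$. Activate each $j$ independently with probability $1/(w+1)$. Set the variables owned by an active $j$ as in $y^j$, and all other variables uniformly. The result agrees with $y^j$ on the scope of $f_j$ with probability at least
\[
\frac1{w+1}\Big(\frac w{w+1}\Big)^w2^{-w}\ge\frac{2^{-w}}{e(w+1)}.
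\]
Fix an outcome in which this happens for $m\ge\mu/e$ indices, and set their variables $i_j$ to $1$ to obtain $x^1$. The pairs $(\{i_j\},\{f_j\})$ for these indices form a block system with $u_j(x^1)=\pm1$.

\emph{Lower bound.} Apply Lemma~\ref{lem:trace} with $N=1$ and $\kappa n_0^2\le m$, and Lemma~\ref{lem:cut} with $\rho=1+16n\eps\cdot\opt/\kappa$. They give $m/\rho^2\lesssim m/n_0^2$. Hence $n\eps\cdot\opt\gtrsim\kappa n_0$ whenever $n_0\ge n_*$, for an absolute constant $n_*$ divisible by $4$.

If $m<n_*^2$ or $n\eps<n_*$, the claim follows from \eqref{eq:two}. Otherwise take $\kappa=\min\{L/3,m/n_*^2,n\eps/n_*\}$, which is at least $1$ because $L\ge3$. Let $n_0$ be the largest multiple of $4$ not exceeding $\min\{n\eps/\kappa,\sqrt{m/\kappa}\}$, so that $n_0\ge n_*$. If $\kappa=n\eps/n_*$, then $\kappa n_0\ge n\eps$. In the other cases, $\kappa n_0\gtrsim\min\{n\eps,\sqrt{m\kappa}\}\gtrsim\min\{n\eps,\Phi(\mu)\}$.
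\end{proof}

From here through Section~\ref{sec:fast} we assume \eqref{eq:range}, and write $\Gamma=2n\eps\cdot\opt+\Phi(\mu)$. Theorem~\ref{thm:nu} gives
\begin{equation}\label{eq:Gamma}
\sqrt\mu\le\Phi(\mu)\le\Gamma\lesssim n\eps\cdot\opt\lesssim2^w\Phi(\nu).
\end{equation}

\begin{corollary}\label{cor:trace}
For a block system as in Lemma~\ref{lem:trace}, any $N=2^{O(w)}$ points $x^j$, and $1\le\kappa\le\min\{L/3,\Gamma\}$, there are $A_i\in\Z^{D_i}$ with $\E\|A_i\|_{(i)}\le4\Gamma/\kappa$ and $\sum_ih_{A_i}(u_i(x^j))^2\lesssim\kappa$ for every $j$.
\end{corollary}
\begin{proof}
Take $n_0=4\lceil\sqrt{\nu/\kappa}\rceil$. By \eqref{eq:Gamma}, $\kappa Nn_0\le4N(\sqrt{\nu\kappa}+\kappa)\le2^{O(w)}\Phi(\nu)\le n\eps$.
\end{proof}

\section{Decomposing the Query Family}

Fix a vertex cover $U$ of size $\nu$. For a subtree $P$ of $T$, let $\partial P$ be the set of nodes outside $P$ adjacent to it. A vertex $v$ is \emph{inside} $P$ if $T_v\subseteq P$. The \emph{weight} of $P$ is the number of vertices of $U$ inside it.

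We define \emph{pieces} recursively, starting from $T$ and maintaining $|\partial P|\le2$. From a piece $P$, remove a centroid: a node whose removal leaves components of at most half the weight. If $|\partial P|=2$, also remove the median of the centroid and the two nodes of $\partial P$. At most five components remain, each with at most two boundary nodes. They are the \emph{children} of $P$. Let $S(P)$ be the union of the bags at $\partial P$ and at the nodes removed from $P$.

The sets $S(P)$, arranged on the recursion tree, form a tree decomposition of width at most $4w+3$ to which Lemma~\ref{lem:dp} applies. Indeed, the pieces at which a given node of $T$ is removed or is a boundary node form a connected set, and these sets intersect for adjacent nodes.

For a query $f$ inside $P$, let $f_P(x)$ be the value of $f$ after zeroing the variables inside $P$. Every variable in the scope of $f$ is inside $P$ or in a bag of $\partial P$. So $f_P$ depends only on the latter variables. Any collection of disjoint pieces, with the variables and queries inside them, is a block system.

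Let $M=(w+1)^38^w$ and $D=2^{w+2}M$. The \emph{main system} is the block system of the maximal pieces $P_1,\dots,P_m$ of weight less than $M$. Its increments are $g_f=f-f_{P_i}$. Put $g_f=0$ for queries inside no $P_i$.

\begin{lemma}\label{lem:dec}
The main system has the following properties.
\begin{enumerate}
\item[(a)] $m\le\min\{\nu,2\mu\}$, and $D_i\le D$ for all $i$.
\item[(b)] There is a tree decomposition of width $O(M)$, as in Lemma~\ref{lem:dp}, such that each $u_i(x)$ is a function of $x[B']$ for one of its bags $B'$.
\item[(c)] The queries $f-g_f$ can be answered under $(\eps/2,\delta/2)$-DP with expected error $O(\opt)$ in time $\poly(2^w,d,|\F|,n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Weights halve along the recursion, so the pieces with weight in $[2^jM,2^{j+1}M)$ are disjoint. Hence at most $2\nu/M$ pieces have weight at least $M$. The root is one of them, so $m\le10\nu/M\le\min\{\nu,2\mu\}$.

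Let $W_i$ consist of the vertices of $U$ inside $P_i$ and the vertices in the bags of $\partial P_i$. Then $|W_i|\le2M$, and $W_i$ covers all edges at queries of $\F_i$. By Lemma~\ref{lem:bags} applied to $\F_i$, the nonconstant ones span a space of dimension at most $2^{w+1}|W_i|\le D$. The map $f\mapsto g_f$ is linear and kills constants, which proves (a).

Each $f\in\F_i$ belongs to $W_i$ or has its scope there. Hence $x[W_i]$ determines both $f(x)$ and $f_{P_i}(x)$. Adding $W_i$ to all bags of $P_i$ proves (b).

Let $S$ be the union of the bags removed from pieces of weight at least $M$. A query inside no $P_i$ belongs to $S$. For every other query, $f-g_f=f_{P_i}$ has its scope in $S$. So the Boolean queries $f-g_f$ admit the original tree decomposition and have vertex cover $S$. Moreover $4^w|S|\le4^{w+1}(w+1)\nu/M\le4\mu$. The mechanisms of Theorem~\ref{thm:nu} answer them with error $O(2^w\Phi(|S|)/(n\eps))=O(\Phi(\mu)/(n\eps))$, which is $O(\opt)$ by \eqref{eq:Gamma}.
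\end{proof}

It remains to answer the increments $g_f$ under $(\eps/2,\delta/2)$-DP. The next two sections give two ways to do so.

\section{Algorithm Based on Optimal Bounded Noise}

In this section we also assume $\nu\ge2^{C_0w}L^2$. Then $L\le\mu$, and \eqref{eq:Gamma} gives $L\le\sqrt{\mu L}\le\Gamma$. In particular $m\lesssim\Gamma^2/L$. Set
\[
\ell=\big\lceil D\sqrt{2\ln(2\nu D)}\big\rceil,\qquad s=\ell^4,\qquad\rho=\ell^5,\qquad\Omega_i=\{z\in\Z^{D_i}:\|z\|_{(i)}\le\rho\}.
\]
We choose the noise through the following convex program, whose variables are the laws of random vectors $A_i\in\Omega_i$:
\begin{equation}\label{eq:P}\tag{$P$}
\min_{A_1,\dots,A_m}\ \max_{x\in\{0,1\}^d}\ \sum_ih_{A_i}(u_i(x))^2.
\end{equation}

\begin{lemma}\label{lem:value}
The value of \eqref{eq:P} is $O(\Gamma^2/(L\rho^2))$.
\end{lemma}
\begin{proof}
Call $(Z_i)_i$ \emph{admissible} if $Z_i=Z_i'+G_i/D$ with $\E\|Z'_i\|_{(i)}\le1$. We first find an admissible tuple with
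\begin{equation}\label{eq:fisher}
\max_x\sum_iJ_{Z_i}(u_i(x))\lesssim\Gamma^2/L.
\end{equation}
Admissibility is preserved by mixtures, and $J$ is convex. By the minimax theorem, it suffices to prove the bound on average over an arbitrary distribution $\pi$ of $x$.

Draw $N=D^7$ points from $\pi$. The empirical mean of $u_i(x)u_i(x)^\top$ has expected Frobenius distance at most $D/\sqrt N$ from its true mean. Fix points $x^1,\dots,x^N$ for which these distances sum to at most $mD/\sqrt N$. For admissible $Z_i$, the matrix of $J_{Z_i}$ has Frobenius norm at most $D^{5/2}$. So for every admissible tuple, the averages of $\sum_iJ_{Z_i}(u_i(x))$ over $\pi$ and over the sample differ by at most $m$.

Apply Corollary~\ref{cor:trace} with $\kappa=L/3$. It gives $\tilde A_i$ with $\E\|\tilde A_i\|_{(i)}\le R:=12\Gamma/L$. Note that $R\ge\sqrt{\mu/L}\ge D^{9/2}$ for large $C_0$. The tuple $Z_i=\tilde A_i/R+G_i/D$ is admissible. Lemma~\ref{lem:smooth}, applied to $RZ_i$ with $\eta\le D^{3/2}/R$, shows for every $j$ that
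\[
\sum_iJ_{Z_i}(u_i(x^j))\lesssim R^2\sum_i\big(h_{\tilde A_i}(u_i(x^j))^2+D^{9/2}R^{-3}\big)\lesssim R^2L+m\lesssim\Gamma^2/L.
\]
This proves \eqref{eq:fisher}.

Given a tuple satisfying \eqref{eq:fisher}, let $A_i=\lfloor\rho Z_i/8\rfloor$ coordinatewise. Since $\E\|Z_i\|_{(i)}\le2$, we have $\E\|A_i\|_{(i)}\le\rho/4+D\le\rho/2$. Rounding commutes with integer shifts, so $h_{A_i}(u)^2\le16J_{Z_i}(u)/\rho^2$ for integer $u$. Lemma~\ref{lem:cut} moves $A_i$ into $\Omega_i$ at the cost of a constant factor.
\end{proof}

\paragraph{Algorithm 1.} Let $C_1$ be a large absolute constant.
\begin{enumerate}
\item Solve \eqref{eq:P} to additive accuracy $3m/\rho^2$. Let $V$ be the value of the solution found, plus $m/\rho^2$.
\item Set $\lambda=1+6L/\eps$ and $t=\lambda^{-1}\min\{1,\sqrt{L/(C_1V)}\}$.
\item Independently for each block, release $y_i=\sum_{r=1}^nu_i(x_r)+(A_i+sG_i)/t$.
\item Estimate $g_f(X)$ by $\langle c_f,y_i\rangle/n$, add the answers of Lemma~\ref{lem:dec}(c), and apply Lemma~\ref{lem:lp}.
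\end{enumerate}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\F$ be given as in Section~\ref{sec:prelim}, let $0<\eps\le1$ and $0<\delta\le(\eps/(8\nu))^{3/2}$, and suppose that
\[
\nu\ge2^{C_0w}\ln^2(1/\delta)\qquad\text{and}\qquad n\ge2^{C_0w}\sqrt{\nu\ln(1/\delta)}/\eps.
\]
Then Algorithm 1 is $(\eps,\delta)$-DP and runs in time $2^{2^{O(w)}}\poly(d,|\F|,n)$. For every $X$ of size $n$, its output $\hat X$ satisfies
\[
\E\max_{f\in\F}|f(\hat X)-f(X)|\le C\cdot\opt(\F,n,\eps,\delta),
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
\emph{Privacy.} Steps 1 and 2 do not use the data. Replacing a record $x'$ by $x$ shifts $ty_i$ by $tv_i$, where $v_i=u_i(x)-u_i(x')$. Subadditivity gives $\sum_ih_{A_i}(v_i)^2\le4V$. Also $(\|v_i\|_2/s)^3\le8D^{3/2}\ell^{-12}\lesssim\rho^{-2}$.

Let $\Lambda$ be the likelihood ratio of the shifted release to the unshifted one. By independence and Lemma~\ref{lem:smooth}, under the shifted law
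\[
\E\Lambda^{\lambda-1}\le\exp(C_1\lambda^2t^2V)\le e^L.
\]
Thus $\Pr[\Lambda>e^{\eps/2}]\le e^{L-3L}\le\delta/2$, and Step 3 is $(\eps/2,\delta/2)$-DP. Compose this with Lemma~\ref{lem:dec}(c).

\emph{Accuracy.} There are at most $\nu D$ Gaussian coordinates, so $\E\max_i\|sG_i\|_{(i)}\le s\ell=\rho$. The expected error on the increments is therefore at most
\[
\frac{2\rho}{tn}\lesssim\frac{\rho L+\rho\sqrt{VL}}{n\eps}.
\]
Lemma~\ref{lem:value} and $m\lesssim\Gamma^2/L$ give $\rho\sqrt{VL}\lesssim\Gamma$. Next, $\rho^2\le2^{O(w)}\ln^5\nu\le2^{O(w)}\sqrt\nu$ and $L\le2^{-C_0w/2}\sqrt\nu$. Hence $\rho^2L\le\mu$, and $\rho L\le\sqrt{\mu L}\le\Gamma$. The error is $O(\Gamma/(n\eps))=O(\opt)$. Lemmas~\ref{lem:dec}(c) and~\ref{lem:lp} preserve this bound.

\emph{Running time.} By Lemmas~\ref{lem:dp} and~\ref{lem:dec}(b), we can list all attainable values of $x[W_i]$, each with a witness $x$, in time $2^{O(M)}\poly(d,|\F|)$. This tabulates the increments. A block has at most $3^D$ distinct increments, so its basis can be found by exhaustive search.

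Mixing each law in \eqref{eq:P} with the uniform law on $\Omega_i$, with weight $\rho^{-2}$, raises the objective by at most $2m/\rho^2$. So we may require all probabilities to be at least $\rho^{-2}/|\Omega_i|$. On this set, the objective has Lipschitz constant polynomial in $m$, $\rho$ and $\max_i|\Omega_i|$. The same two lemmas find a maximizing $x$, and hence the value and a subgradient. The ellipsoid method then reaches accuracy $\rho^{-2}$ in polynomially many steps. Finally, $|\Omega_i|\le(2\rho+1)^D\le2^{\poly(D)}(\ln\nu)^{O(D)}\le2^{\poly(D)}\nu$, and $D=2^{O(w)}$.
\end{proof}

\section{Algorithm Based on Layered Factorization}\label{sec:fast}

For single-exponential time, we split the increments further, until each block depends on only $O(w)$ bits. We then optimize covariance matrices in place of distributions.

Give the pieces $P_i$ level $0$, their children level $1$, and so on. If $f$ is inside exactly the pieces $Q_0\supset\dots\supset Q_r$ of levels $0,\dots,r$, then
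\begin{equation}\label{eq:tele}
g_f=(f-f_{Q_r})+\sum_{j<r}(f_{Q_{j+1}}-f_{Q_j}).
\end{equation}
A query inside a piece of weight zero depends on no variable inside that piece. So only terms with $Q_j$ of positive weight matter, and these occupy $O(w)$ levels.

Each level gives two block systems, which we call \emph{layers}. Their blocks are the at most $\nu$ pieces $P$ of that level with positive weight, and $V_P$ is the set of variables inside $P$. In the first layer, $\F_P$ consists of the queries inside $P$ but inside no child. In the second, it consists of the functions $f_{P'}$ for $f$ inside a child $P'$ of $P$. The increments of the layers are the terms of \eqref{eq:tele}.

Corollary~\ref{cor:trace} applies to both layers. For the second, we can zero the variables inside all pieces of the next level in every record, and run an algorithm for $\F$.

Let $g_P(x)\in\{-1,0,1\}^{\F_P}$ be the vector of increments of a block. It is determined by $x[S(P)]$, so it takes at most $K=2^{4w+4}$ values. Call a matrix $\Sigma_P$ \emph{feasible} if $\Sigma_P\succeq I/3$ and its diagonal entries are at most $1$. Define
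\[
b_P(x)=\sqrt{g_P(x)^\top\Sigma_P^{-1}g_P(x)},\qquad\varphi(b)=\min\{b,\ b^2L/\Gamma\},
\]
with $\varphi(b)=b$ if $\delta=0$. If $g_P(x)\ne0$, then $b_P(x)\ge1$.

The function $\varphi$ is within a factor $2$ of the increasing convex function $\tilde\varphi(b)=\int_0^b\min\{1,aL/\Gamma\}\,da$. For $g_P(x)\neq0$, the quantity $b_P(x)^{-2}=\min\{y^\top\Sigma_Py:\langle y,g_P(x)\rangle=1\}$ is concave in $\Sigma_P$. Hence $\tilde\varphi(b_P(x))$ is convex in $\Sigma_P$.

\begin{lemma}\label{lem:layer}
Every layer has feasible matrices with $\max_x\sum_P\varphi(b_P(x))\lesssim w^2\Gamma$.
\end{lemma}
\begin{proof}
By the minimax theorem applied to $\tilde\varphi$, it suffices to bound the average over a distribution $\pi$. Our matrices will satisfy $b_P(x)^2\le3K$ for all $x$, so that $\varphi(b_P(x))\le3K\min\{1,L/\Gamma\}$. Since $\Gamma\ge\Phi(\mu)$, we have $\mu\min\{1,L/\Gamma\}\le\Gamma$. With $N$ samples from $\pi$, the empirical law of $g_P(x)$ has expected $\ell_1$-distance at most $\sqrt{K/N}$ from the true law. So there are $N=2^{O(w)}$ points on which the average of $\sum_P\varphi(b_P(x))$ is within $\Gamma$ of its average over $\pi$, for all such matrices. It remains to prove the bound at these points.

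Let $\kappa_0=\min\{L/3,\Gamma\}$ and $\kappa_j=2^{-j}\kappa_0$. Let $j_*=O(w)$ be the first index with $\Gamma/\kappa_{j_*}\ge\sqrt{3K}$. As $\Gamma\ge\sqrt\mu\ge2\sqrt{3K}$, we have $\kappa_{j_*}\ge1$. For $j\le j_*$, Corollary~\ref{cor:trace} and Lemma~\ref{lem:cut} give vectors $A_{P,j}$ of norm at most $\rho_j=8\Gamma/\kappa_j$, with $\sum_Ph_{A_{P,j}}(u_P(x))^2\lesssim\kappa_j$ at every sample point.

For any $A,u,y$, write $\sigma_y^2=\E\langle y,A\rangle^2$. Cauchy--Schwarz gives
\[
|\langle y,u\rangle|=|\E\langle y,A+u\rangle-\E\langle y,A\rangle|\le h_A(u)\big(2\sigma_y+|\langle y,u\rangle|\big).
\]
So $h_A(u)\le1/2$ implies $uu^\top\preceq16h_A(u)^2\,\E AA^\top$. Let $\Sigma_{P,j}$ be the second moment matrix of $(\langle c_f,A_{P,j}\rangle/\rho_j)_{f\in\F_P}$, and put
\[
\Sigma_P=\frac13\Big(I+\frac1K\sum_ggg^\top+\frac1{j_*+1}\sum_{j\le j_*}\Sigma_{P,j}\Big),
\]
where $g$ ranges over the values of $g_P$. This matrix is feasible, and $b_P(x)^2\le3K$. If $h=h_{A_{P,j}}(u_P(x))\le1/2$, then $b_P(x)^2\lesssim w\rho_j^2h^2$; otherwise $1\le4h^2$. Hence, at every sample point,
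\[
\sum_P\min\{1,(b_P(x)\kappa_j/\Gamma)^2\}\lesssim w\kappa_j\qquad(0\le j\le j_*).
\]
For $b\in\{0\}\cup[1,\infty)$ we have $\varphi(b)\le3b^2\kappa_0/\Gamma$. So the blocks with $b_P(x)\le\Gamma/\kappa_0$ contribute $O(w\Gamma)$. For $j\ge1$, there are $O(w\kappa_j)$ blocks with $\Gamma/\kappa_{j-1}<b_P(x)\le\Gamma/\kappa_j$, and they also contribute $O(w\Gamma)$. Sum over $j$.
\end{proof}

\begin{theorem}\label{thm:fast}
Suppose \eqref{eq:range} holds, $0<\eps\le1$, and $0\le\delta\le(\eps/(8\nu))^{3/2}$. There is an $(\eps,\delta)$-DP algorithm that runs in time $\poly(2^w,d,|\F|,n)$ and outputs synthetic data with expected error
\[
O\big(w^{7/2}\log^{3/2}|\F|\big)\cdot\opt\le O(\log^5|\F|)\cdot\opt.
\]
\end{theorem}
\begin{proof}
Note that $w\lesssim\log|\F|$ by \eqref{eq:range}. Let $P$ now range over the blocks of all layers. We can minimize $\max_x\sum_P\tilde\varphi(b_P(x))$ over feasible matrices, to additive accuracy $1$, by the ellipsoid method. Values and subgradients come from Lemma~\ref{lem:dp} with the bags $S(P)$.

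Since $\Gamma$ is unknown, try $1,2,4,\dots$ in its place until the solution satisfies
\begin{equation}\label{eq:cert}
\max_x\sum_P\varphi(b_P(x))\le C_2w^3\Gamma,
\end{equation}
for a large constant $C_2$. By Lemma~\ref{lem:layer}, and because $\varphi$ is nonincreasing in $\Gamma$, we stop at no more than twice the true value. Below, $\Gamma$ denotes the value found.

\emph{Mechanism.} Let $\beta$ be a large constant times $\log|\F|$, and $\sigma$ a large constant times $\beta w^3\Gamma/\eps$. Release $\sum_rg_P(x_r)+\sigma N_P$ for each block, where
\[
N_P=\Sigma_P^{1/2}G_P+\sum_{g\ne0}\xi_{P,g}\,\frac{g}{\sqrt{g^\top\Sigma_P^{-1}g}}.
\]
Here $g$ ranges over the values of $g_P$, and the $\xi_{P,g}$ are independent integers with $\Pr[\xi=a]\propto e^{-\beta|a|}$. Estimate $g_f(X)$ through \eqref{eq:tele}, and finish with Lemmas~\ref{lem:dec}(c) and~\ref{lem:lp}.

\emph{Accuracy.} There are $\poly(|\F|)$ variables $\xi_{P,g}$, so $\E\sum|\xi_{P,g}|\le1$. Each multiplies a vector of $\ell_\infty$-norm at most $1$. The Gaussian parts contribute variance $O(w\sigma^2)$ to each count. The expected maximum error is thus $O(\sigma\sqrt{w\log|\F|}/n)$, as claimed.

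\emph{Privacy.} For a scalar Gaussian $G$, the log-density of $G+\xi$ has derivative $\E[\xi\mid G+\xi=z]-z$ at $z$. This conditional law of $\xi$ lies, in the likelihood ratio order, between the discrete Gaussians centered at $z-\beta$ and $z+\beta$. The mean of a discrete Gaussian is within $1$ of its center, by monotonicity in the center and symmetry at integer centers. So the log-density is $(\beta+1)$-Lipschitz.

Fix $x$, and compare $(N_P)_P$ with its shift by $(g_P(x)/\sigma)_P$. After multiplication by $\Sigma_P^{-1/2}$, the shift has length $b_P(x)/\sigma$ along a unit vector $e$, and the noise is $(G+\xi)e$ plus an independent vector. By \eqref{eq:cert}, the blocks with $b_P(x)>\Gamma/L$ have $\sum b_P(x)\le C_2w^3\Gamma$. Their two joint laws are therefore $(\eps/8,0)$-close.

If $\delta=0$, the other blocks are not shifted. If $\delta>0$, they have $\sum b_P(x)^2\le C_2w^3\Gamma^2/L$, and the Gaussian mechanism makes their laws $(\eps/8,\delta/8)$-close. Passing through the unshifted law, the shifts for any two records $x,x'$ give $(\eps/2,\delta/2)$-close laws.
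\end{proof}

\section{Dynamic Programming over the Tree Decomposition}\label{sec:dp}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Make the tree binary, and assign each edge $\{i,f\}$ to one node whose bag contains both ends. A state at a node $t$ has a bit for each vertex of $B'_t$ and a monoid element for each nonlocal query in $B'_t$. There are $2^{O(w')}$ states. We impose four constraints.
\begin{itemize}
\item Adjacent nodes agree on the bits of shared vertices.
\item The element of $f$ at $t$ is the product of its elements at the children whose bags contain $f$, and of the factors $a_{f,i}(x_i)$ for the edges assigned to $t$.
\item At the top node of a nonlocal $f$, its bit is $\phi_f$ of its element.
\item The bit of a local $f$ agrees with its truth table at one node whose bag contains $f$ and its scope. Such a node exists by the Helly property of subtrees.
\end{itemize}
The solutions correspond exactly to the points $x\in\{0,1\}^d$, with bits $x[B'_t]$ at $t$. Each constraint involves only a node and its children. One pass from the leaves therefore computes the best value for every node and state, and backtracking gives a maximizer.
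\end{proof}

\begin{remark}\label{rem:hard}
\normalfont
For queries given by arbitrary ordered binary decision diagrams, maximizing $\sum_ff(x)$ is NP-hard at treewidth two, even with a common variable order. Given a 3-CNF formula, use a separate variable for each occurrence, ordered clause by clause. The resulting read-once formula has a diagram of linear size; make it one query. Add an equality query for each two consecutive occurrences of an original variable. Without the first query, the incidence graph is a disjoint union of paths, so the treewidth is at most two. The maximum equals $|\F|$ exactly when the formula is satisfiable. Unless $\mathrm P=\mathrm{NP}$, the dynamic program of \citet[Section 6]{G26} thus also needs a restriction on queries of large scope.
\end{remark}

\section{Some Applications}\label{sec:ex}

The hierarchical, partitioned, tree-structured and lattice families of \citet[Section 8]{G26} consist of conjunctions and disjunctions, so our algorithms apply to them and to all their subfamilies.\footnote{The error bound stated there for hierarchical queries uses a sensitivity estimate that is valid when each record has a single nonzero coordinate. On all of $\{0,1\}^d$, Theorem~\ref{thm:nu} forces the error to grow polynomially with $\nu$.} The next two families have width $w$ and $\nu=\Theta(r)$ for $r\ge w$, but very different optimal errors.

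\subsection{Subpopulation Queries}

Let a record consist of a group label $a\in\{0,1\}^w$ and bits $y_1,\dots,y_r$. Take the queries $\mathbf 1[a=a_j]\cdot y_j$, with the labels $a_j$ spread evenly over the $2^w$ groups. A record satisfies at most $r2^{-w}$ queries. The Laplace and Gaussian mechanisms thus give $\opt\lesssim\Phi(r2^{-w})\log r/(n\eps)$. For $w=\lfloor(\log_2r)/C_0\rfloor$, this is polynomially smaller than the worst-case rate $\Phi(r)/(n\eps)$. Theorem~\ref{thm:fast} finds every saving of this size, for any workload satisfying \eqref{eq:range}, in polynomial time.

\subsection{Full Contingency Tables}

Now let $a\in\{0,1\}^{w-1}$, and take all Boolean functions of $(a,y_j)$ for each $j\le r$. For pure-DP, large $r\ge w$ and $n\eps\ge2^wr$, we have $\opt=\Theta(2^wr/(n\eps))$. So the factor $2^w$ in Theorem~\ref{thm:nu} cannot be improved for pure-DP.

The lower bound is a packing argument in the style of \citet{HT}. Let $Q=2^{w-1}$. For an absolute constant $c>0$, there are $e^{cQr}$ matrices $z\in\{0,1\}^{Q\times r}$ that pairwise differ in at least a quarter of their entries. For each, form a dataset with $k=\lfloor cr/(2\eps)\rfloor$ copies of every record $(a,z_a)$, padded with a fixed record. Any two of these datasets differ in at most $kQ$ records, and some query $\mathbf 1[y_j=z_{a,j}]$ separates them by at least $kQ/(4n)$. Error below $kQ/(16n)$ would give $\frac12e^{cQr-\eps kQ}\le1$, which is false for large $r$.

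\appendix
\section{Missing Details from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
By Markov's inequality, $\|A\|\le2\rho$ with probability at least $3/4$. For $j=\lfloor4\rho\rfloor+1\le5\rho$, the laws of $A$ and $A+ju$ are therefore at total variation distance at least $1/2$. So $1/2\le h_A(ju)\le5\rho\,h_A(u)$.

Let $p$ be the law of $A$, and let $\chi(z)=(1-\|z\|/\rho)_+$. Give $A'$ the law proportional to $\chi^2p$. We have $\|\chi\sqrt p\|_2\ge\E\chi(A)\ge1/2$. Also $0\le\chi\le1$ and $|\chi(z+u)-\chi(z)|\le1/\rho$. Hence $h_{A'}(u)\le2(h_A(u)+1/\rho)\le22\,h_A(u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Norms of random variables below are $L^2$ and $L^4$ norms. Let $W=\langle G,v\rangle/s\sim\mathcal N(0,\eta^2)$, and let $e_t=\exp(tW-t^2\eta^2/2)$ for $0\le t\le1$. Then
\[
r_t:=\frac{p(Z-tv)}{p(Z)}=\E[e_t\mid Z],\qquad J_Z(v)=\|\xi\|_2^2\quad\text{for }\xi:=\E[W\mid Z].
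\]
Gaussian moments give $\|e_t-1\|_4\lesssim t\eta$ and $\|e_t-1-tW\|_2\lesssim t^2\eta^2$. By Jensen's inequality, the same bounds hold for $r_t-1$ and $r_t-1-t\xi$.

We have $\|\sqrt{r_1}-1\|_2=h_Z(v)\le h_A(v)$. Moreover, $r-1=2(\sqrt r-1)+(\sqrt r-1)^2$ and $(\sqrt r-1)^2\le(r-1)^2$ for $r\ge0$. Therefore
\[
\|\xi\|_2\le\|r_1-1\|_2+O(\eta^2)\le2h_A(v)+O(\eta^2).
\]
This proves the first claim, and it shows that $\|r_t-1\|_2\lesssim t(h_A(v)+\eta^2)$.

For $\lambda\ge2$, Taylor's theorem gives
\[
r^\lambda\le1+\lambda(r-1)+\lambda^2(r-1)^2\big(1+(r^\lambda-1)_+\big).
\]
The function $r\mapsto(r^\lambda-1)_+^2$ is convex. So for $\lambda t\le1$, Jensen's inequality gives $\|(r_t^\lambda-1)_+\|_2\le\|e^{\lambda tW}-1\|_2\lesssim\eta$. Using $\E r_t=1$ and Cauchy--Schwarz,
\[
\E r_t^\lambda-1\lesssim\lambda^2\big(\|r_t-1\|_2^2+\eta\|r_t-1\|_4^2\big)\lesssim\lambda^2t^2\big(h_A(v)^2+\eta^3\big).
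\]
The integral in the lemma equals $\E r_t^\lambda$, and $\ln y\le y-1$.
\end{proof}

\end{document}
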